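# Counting Weak Factors Under Unknown Sparse Noise: The Minimax Threshold for Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how weak a factor can be and still be counted when the noise covariance is sparse with an unknown pattern. We observe $n$ independent Gaussian vectors in $\mathbb R^d$ with covariance $L+\Psi$. The low-rank part $L$ has incoherent loadings and may mix pervasive and weak factors. The matrix $\Psi$ has diagonal entries at most one, at most $k$ nonzero entries per row, and spectral norm at most $\mu\in[1,k]$. Suppose that $d/k$ and $n$ exceed fixed powers of the product of $\log d$ and the incoherence parameter. We prove that the smallest factor eigenvalue at which the number of factors can be determined is, up to universal constants,**

$$\sqrt{\frac{\mu d}{n}}+\min\left\{\mu,\ \frac{k}{\sqrt{n\log\big(e+k/\sqrt{\mu d}\big)}}\right\}.$$

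**Given $k$, $\mu$ and the incoherence bound, this threshold is attained in polynomial time. The key step applies a sine function to the entries of a residual covariance matrix. The threshold can be polynomially smaller than $\mu$, whereas every rule based only on sample eigenvalues needs strength of order at least $\mu$.**

***Index Terms*—Approximate factor models, number of factors, weak factors, correlated noise, low-rank plus sparse, minimax threshold.**

## I. Introduction

A factor-based covariance estimator has to decide which part of the observed dependence is common to the variables and which part is local. In the approximate factor model [2], [3], the two parts are a low-rank matrix $L$ and a sparse matrix $\Psi$. The latter describes, for example, sector effects in asset returns or noise coupling within sensor subarrays. Estimators for this model include POET [3], convex relaxations [4], [5], [6], and the POETRY iteration of Zou and Zhao [1].

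POETRY takes the number of factors $r$ as an input. Its analysis asks for $n\gtrsim rd/\theta^2$ samples, where $\theta$ is the smallest nonzero eigenvalue of $L$, and Zou and Zhao conjecture that a better initial estimator would relax this requirement. Behind that conjecture lies a more basic question. *How strong must a factor be before the data can tell it apart from sparse correlated noise?*

For uncorrelated noise the answer is of order $\sqrt{d/n}$ [11], [12]. For correlated noise, the standard rules [7], [8], [9] look for eigenvalues that stand above those of $\Psi$, and the theory of weak factors [10], [14] is likewise built on principal components. This is restrictive, because one sector of $k$ variables can produce a noise eigenvalue of order $k$. Heteroskedastic PCA [13] removes the influence of $\Psi$ when its support is known. Low-rank plus sparse methods [4], [5], [6], [16] allow an unknown support and give sufficient conditions for recovery. Farnè [15] studies margins and detection limits for the number of factors under declared residual links. To our knowledge, the optimal dependence on the sparsity and the spectral norm of $\Psi$ has not been determined.

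In this paper we determine it, up to universal constants, for independent Gaussian observations with incoherent loadings, in the range of Assumption 3 below. Theorem 5 gives the threshold displayed in the abstract. It has three consequences in this setting.

1. Factors far below the noise eigenvalues can be counted. With $n\asymp d$ and no bound on $\|\Psi\|_2$ beyond that implied by sparsity, the threshold is $\sqrt k$. Eigenvalue rules need strength of order $k$.
2. The threshold is of order $\sqrt{\mu d/n}$ as long as $k\lesssim\sqrt{\mu d}$. For larger $k$, the sparse part can conceal a stronger factor.
3. For bounded $\mu$ and small $\theta$, the sample size needed to count factors is of order $\theta^{-2}[d+k^2/\log(e+k/\sqrt d)]$. The factor $r$ is absent, but a term in $k^2$ cannot be avoided.

Several ideas come from earlier work. Our pilot iteration is a variant of alternating projections [16]. Fourier estimators of a location under sparse mean shifts, and their logarithmic gain, appear in the scalar problems of [17], [18]. Entrywise transformations before PCA were analyzed for another purpose in [19]. The lower bound uses moment matching [20] and Gaussian cloning [21], and a different link between spiked covariance and spiked Wigner models is given in [22]. The work here lies in carrying the Fourier method over to a dependent Wishart matrix that contains factors of arbitrary strength, and in a matching lower bound for every $k$ in the range.

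Section II describes the problem and existing methods. Section III presents the estimator, Section IV states the results, and Section V concludes. The Appendix contains the proofs.

*Notation.* The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$. We write $\|A\|_\infty$ for the largest absolute entry and $\|A\|_{2,\infty}$ for the largest row norm. The factorization norm is $\|A\|_\gamma=\min\{\|U\|_{2,\infty}\|V\|_{2,\infty}:A=UV^\top\}$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and $\circ$ is the entrywise product. The functions $\sin$, $\cos$, $\exp$ and $\mathrm{clip}_\tau$ (truncation to $[-\tau,\tau]$) act on matrices *entrywise*. The letters $c,C$ denote positive universal constants that may change between occurrences.

## II. Counting Factors in the Approximate Factor Model

Let $X=FB^\top+E\in\mathbb R^{n\times d}$, where $B\in\mathbb R^{d\times r}$ has rank $r\ge0$. The rows of $F$ are $N(0,I_r)$, the rows of $E$ are $N(0,\Psi)$, and all rows are independent. Each row of $X$ has covariance $L+\Psi$ with $L=BB^\top$. The sample covariance is $S=X^\top X/n$, and the goal is to find $r$.

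### A. Existing Estimators

*1) Eigenvalue Methods:* The rules of [7], [8], [9] depend only on the eigenvalues of $S$. We use the following representative of this class.

> **Algorithm 1: Eigenvalue rule**
>
> **Input:** $X$, $\mu$.
>
> **Output:** the number of $j$ with $\lambda_j(XX^\top/n)-\lambda_n(XX^\top/n)>C_1(\sqrt{\mu d/n}+\mu)$.

Theorem 7 shows that no rule in the class improves on it by more than a constant.

*2) Decomposition Methods:* For bounded spectra, the squared Frobenius bounds in [1], [4], [5] are at least of order $(rd+kd\log d)/n$. Used with Weyl's inequality, such a bound for $L$ can identify $r$ only when $\theta\gtrsim\sqrt{kd\log d/n}$. This exceeds the optimal threshold by a factor of order at least $\min\{\sqrt k,\sqrt{d/k}\}$.

### B. Comparison with Robust PCA

Suppose the entries of a symmetric matrix carry independent $N(0,1/n)$ noise, after which an adversary overwrites $k\gg\log d$ entries per row. The laws $N(0,1/n)$ and $N(\theta/d,1/n)$ can be coupled to agree except with probability at most $\theta\sqrt n/d$. With high probability, the adversary can therefore erase a flat factor of strength $k/(2\sqrt n)$.

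In a factor model, $\Psi$ is fixed before the sample is drawn, so the entries on its support also carry sampling noise. Our estimator exploits this to go below $k/\sqrt n$.

## III. The Proposed Estimator and Algorithm

### A. Proposed Estimator

If $z\sim N(0,1)$ and $t=\omega\sqrt n$, then

$$\mathbb E\left[e^{\omega^2/2}\,\frac{\sin\big(t(x+z/\sqrt n)\big)}{t}\right]=\frac{\sin(tx)}{t}.$$

The right side is close to $x$ for small $x$, and it never exceeds $1/t$ in absolute value. Applied entrywise, this map preserves a weak dense component. It also reduces any matrix with $k$ nonzero entries per row to spectral norm at most $k/t$. Raising $\omega$ lowers this bias and inflates the noise. With $\kappa$ the incoherence parameter of Assumption 2, we set

$$\omega=\sqrt{\log\Big(e+\frac{k}{\sqrt{\mu d}}\Big)},\qquad t=\omega\sqrt n,\qquad \varepsilon=\sqrt{\frac{\mu d}{n}}+\frac kt,$$

$$g=\kappa\log^2d,\qquad \tau_0=\sqrt{g/n},\qquad m=k+\sqrt{\mu d}.$$

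### B. Proposed Algorithm

Strong factors must first be removed, so that the remainder lies where the sine is nearly linear. A pilot stage does this by alternating entrywise clipping with spectral truncation.

> **Algorithm 2: Sine-corrected PCA**
>
> **Input:** $S$, $n$, $k$, $\mu$, $\kappa$.
>
> 1. Set $A=0$. Let $T\ge0$ be the least integer with $2^T\tau_0\ge\|S\|_\infty$.
> 2. For $\tau=2^T\tau_0,2^{T-1}\tau_0,\dots,\tau_0$, form $M=A+\mathrm{clip}_{2\tau}(S-A)$. Replace $A$ by the part of the spectral decomposition of $M$ with eigenvalues above $\tau\sqrt{md}$.
> 3. Set $R=S-A$, and let $s_i$ be $R_{ii}$ truncated to $[0,1]$.
> 4. Set $\widehat L_{ij}=A_{ij}+t^{-1}e^{\omega^2s_is_j/2}\sin(tR_{ij})$.
>
> **Output:** the number $\hat r$ of eigenvalues of $\widehat L$ above $C_2\varepsilon$, and the projector $\widehat P$ onto their eigenvectors.

The algorithm uses $T+2$ spectral decompositions. It needs neither $r$ nor the support of $\Psi$.

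## IV. Main Theory

### A. Preliminaries

**Assumption 1.** *$\Psi\succeq0$ has diagonal entries at most $1$, at most $k$ nonzero entries in each row, and $\|\Psi\|_2\le\mu$.*

The other conditions already imply $\|\Psi\|_2\le k$, so the choice $\mu=k$ imposes no spectral restriction.

**Assumption 2.** *Every nonzero eigenvalue of $L$ is at least $\theta$. The projector $P$ onto the range of $L$ satisfies $\max_iP_{ii}\le\kappa/d$.*

This gives $r\le\kappa$ and allows $L=0$. No bound is placed on $\|L\|_2$ or on the condition number of $L$.

**Assumption 3.** *$d$ exceeds a universal constant, $\kappa\ge2$, $n\ge g$, and $1\le\mu\le k\le d/g^{24}$.*

We have not optimized the exponent 24. If $k\le d^{1-a}$ for a fixed $a>0$, then $\kappa$ and $r$ may grow as a small power of $d$.

**Definition 4.** Let $\mathcal F(\theta)$ be the set of pairs $(L,\Psi)$ that satisfy Assumptions 1 and 2. The *critical strength* is

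$$\theta_c=\sqrt{\frac{\mu d}{n}}+\min\Big\{\mu,\frac{k}{\omega\sqrt n}\Big\}.$$

### B. Theoretical Analysis

All results concern the Gaussian model of Section II.

**Theorem 5.** *Suppose Assumption 3 holds.*

*(a) If $\theta\ge C\theta_c$, a polynomial-time estimator that is given $k,\mu,\kappa$ returns $r$ with probability at least $1-1/d$, for every model in $\mathcal F(\theta)$.*

*(b) If $\theta\le c\,\theta_c$, every estimator of $r$ errs with probability at least $1/3$ on some model in $\mathcal F(\theta)$. This remains true if only models with $r\le1$ and $\Psi\succeq I/2$ are allowed.*

Part (a) combines the next two theorems.

**Theorem 6.** *Suppose Assumptions 1–3 hold, $n\ge d/\mu$, and $\theta\ge C\varepsilon$. With probability at least $1-1/d$, Algorithm 2 returns $\hat r=r$ and*

$$\|\widehat P-P\|_2\le C\left(\frac{\varepsilon}{\theta}+\sqrt{\frac{d}{n\theta}}\right).$$

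**Theorem 7.** *Suppose Assumption 3 holds. If $\theta\ge C(\sqrt{\mu d/n}+\mu)$, Algorithm 1 returns $r$ with probability at least $1-1/d$ throughout $\mathcal F(\theta)$. If $\theta\le c(\sqrt{\mu d/n}+\mu)$, every rule that depends only on the eigenvalues of $S$ errs with probability at least $1/3$ on some model in $\mathcal F(\theta)$.*

For example, let $n\asymp d$, $k=d^{a}$ and $\mu=d^{b}$, with $0\le b\le a<1$ and $\kappa$ bounded. Eigenvalue rules need strength $d^{b}$, whereas

$$\theta_c=d^{\max\{b/2,\ \min(b,\,a-1/2)\}+o(1)}.$$

They therefore lose a power of $d$ exactly when $b>\max\{0,a-1/2\}$.

### C. Sample Size Requirement

**Corollary 8.** *Suppose Assumption 3 holds and $\theta\le c\mu$. Put*

$$n_c=\frac1{\theta^2}\left(\mu d+\frac{k^2}{\log(e+k/\sqrt{\mu d})}\right).$$

*The conclusion of Theorem 5(a) holds if $n\ge Cn_c$. That of Theorem 5(b) holds if $n\le cn_c$.*

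This answers the sample size question raised in [1] for the task of counting incoherent factors. For bounded $\mu$ and $k\lesssim\sqrt d$, the order $rd/\theta^2$ can be lowered to $d/\theta^2$. For $k\gg\sqrt d$, the order $rd/\theta^2$ is insufficient even when $r\le1$, whatever the algorithm or its initialization.

## V. Conclusions

We have found the minimal strength at which incoherent factors can be counted under unknown sparse Gaussian noise, in the range of Assumption 3. Efficient algorithms attain it, and it can lie polynomially below the largest noise eigenvalue. The leading constant, non-Gaussian or serially dependent data, and sparsity proportional to $d$ are not covered.

## Appendix

We use standard Gaussian norm and concentration bounds and the Bernstein, matrix Bernstein and Hanson–Wright inequalities, all of which are in [23].

### A. Auxiliary Lemmata

**Lemma 9 (Schur).** *For real $A$ and complex $Z$, $\|A\circ Z\|_2\le\|A\|_\gamma\|Z\|_2$ and $\|A\|_\infty\le\|A\|_\gamma$. If $A\succeq0$, then $\|A\|_\gamma=\max_iA_{ii}$. If $Z=Z^\top$, then $\|Z\|_2$ is at most its largest absolute row sum.*

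**Lemma 10 ([25]).** *Let $\Phi$ be a smooth matrix-valued function whose derivative has polynomial growth. Let $G,G'$ be independent copies of a centered Gaussian vector. For $q\ge1$,*

$$\mathbb E\|\Phi(G)-\mathbb E\Phi(G)\|_2^q\le(\pi/2)^q\,\mathbb E\|D\Phi(G)[G']\|_2^q.$$

**Lemma 11 ([26]).** *Let $Z$ be a real $d\times d$ matrix with jointly Gaussian centered entries. Put $\sigma^2=\max\{\|\mathbb EZZ^\top\|_2,\|\mathbb EZ^\top Z\|_2\}$, and let $v^2$ be the spectral norm of the covariance matrix of its entries. For $1\le q\le3\log d$,*

$$(\mathbb E\|Z\|_2^q)^{1/q}\le C(\sigma+v\log^{3/2}d).$$

This follows from the bound $2\sigma+C(\sigma v)^{1/2}\log^{3/4}d$ on the expected norm in [26], applied to the symmetric dilation of $Z$, and from Gaussian concentration.

The next lemma moves all sampling error caused by the factors into a matrix of rank exactly $r$.

**Lemma 12.** *Assume the conditions of Theorem 6. Let $\Pi$ project onto the column space of $F$, and put*

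$$\widetilde L=X^\top\Pi X/n,\qquad \widetilde S=S-\widetilde L,\qquad \widetilde\Psi=(1-r/n)\Psi,\qquad N=\widetilde S-\widetilde\Psi.$$

*Let $\widetilde P$ project onto the range of $\widetilde L$. Then $n\widetilde S$ is Wishart with covariance $\Psi$ and $n-r$ degrees of freedom, and it is independent of $\widetilde L$. With probability $1-O(d^{-2})$, the matrix $\widetilde L$ has rank $r$, its nonzero eigenvalues are at least $\theta/4$, and*

$$\|\widetilde P\|_{2,\infty}\le\sqrt{g/d},\qquad \|\widetilde P-P\|_2\le C\sqrt{d/(n\theta)},\tag{1}$$

$$\|N\|_\infty\le\tau_0,\quad \|N\|_2\le\tau_0\sqrt{\mu d},\quad \|N\widetilde P\|_{2,\infty}\le\tau_0\sqrt\mu,\quad \sum_iN_{ii}^2\le \frac{Cd}n.\tag{2}$$

*Proof:* We have $n\widetilde S=E^\top(I-\Pi)E$. Given $F$, this matrix is independent of $\Pi E$ and has the stated law, which does not depend on $F$. This proves the first claim.

The assumptions give $n\ge d/\mu\ge g^{24}$ and $\theta\ge C\sqrt{\mu d/n}\ge Cd/n$. After rotating the factors, write $B=U\Lambda^{1/2}$ with $U^\top U=I$. Then

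$$\widetilde L=V\Lambda^{1/2}(F^\top F/n)\Lambda^{1/2}V^\top,\qquad V=U+J\Lambda^{-1/2},\qquad J=E^\top F(F^\top F)^{-1}.$$

Given $F$, the matrix $J$ has the law of $\Psi^{1/2}G(F^\top F)^{-1/2}$ with $G$ standard Gaussian. Since $\mu(r+\log d)\le d$, with probability $1-O(d^{-2})$ we have

$$F^\top F/n\succeq I/2,\qquad \|J\|_2\le C\sqrt{d/n},\qquad \|J\|_{2,\infty}\le C\sqrt{(r+\log d)/n}.$$

Thus $\|V-U\|_2\le C\sqrt{d/(n\theta)}\le1/4$. This gives the rank, the eigenvalue bound and the second part of (1). For the first part,

$$\|\widetilde P\|_{2,\infty}\le\tfrac43\|V\|_{2,\infty}\le C\sqrt{(\kappa+\log d)/d}\le\sqrt{g/d}.$$

Bernstein's inequality gives $\|N\|_\infty\le C\sqrt{\log d/n}\le\tau_0$. It also gives $|e_i^\top Nu|\le C\sqrt{\mu\log d/n}$ for a fixed unit vector $u$, with probability $1-O(d^{-4})$. By independence we may apply this to an orthonormal basis of the range of $\widetilde P$, which yields the third bound in (2). The sample covariance bound of [24] gives

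$$\|N\|_2\le C\big(\sqrt{\mu d/n}+d/n+\mu\sqrt{\log d/n}\big)\le C\sqrt{\mu d/n}\le\tau_0\sqrt{\mu d}.$$

Finally, the Euclidean norm of the vector $(\widetilde S_{ii}^{1/2}-\widetilde\Psi_{ii}^{1/2})_i$ has second moment at most $2d/n$. It is $\sqrt{\mu/n}$-Lipschitz in the underlying standard Gaussians, so it is at most $C\sqrt{d/n}$ with the required probability. Since $\widetilde S_{ii}\le2$ on the preceding event, the last bound in (2) follows. ∎

The two remaining lemmata serve the lower bound. Let $\varphi$ be the standard normal density.

**Lemma 13.** *Let $K\ge2$ be an integer, $0<\alpha\le c$, and $b=\alpha/\sqrt K$. There are probability measures $\pi_0,\pi_1$ on $[-\sqrt K,\sqrt K]$ with the following properties.*

*(i) $\pi_0$ is symmetric, and the first $K$ moments of $\pi_0$ and $\pi_1$ agree.*

*(ii) $\pi_0(\{0\})\ge1-C\alpha$ and $\pi_1(\{b\})\ge1-C\alpha$.*

*(iii) Let $f_0=\pi_0*\varphi$, and let $f_o,f_e$ be the odd and even parts of $(\pi_1-\pi_0)*\varphi$. Then*

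$$\chi_o:=\int f_o^2/f_0\le C\alpha^2e^{-K},\qquad \chi_e:=\int f_e^2/f_0\le C\alpha^4e^{-K}.$$

*Proof:* Put $a=\sqrt K/e$. Let $q$ be a polynomial of degree at most $K$ with $|q|\le1$ on $[-a,a]$. Bernstein's polynomial inequality states that $|q'(x)|\le K/\sqrt{a^2-x^2}$. Applying it twice, on nested intervals, gives $|q'|\le C\sqrt K$ and $|q''|\le CK$ on $[-a/2,a/2]$. Hence the functionals

$$q\mapsto\frac{q(b)-q(-b)}2,\qquad q\mapsto\frac{q(b)+q(-b)}2-q(0)$$

have norms at most $C\alpha$ and $C\alpha^2$. By the Hahn–Banach and Riesz theorems, they are represented by signed measures $\nu_o,\nu_e$ on $[-a,a]$ with these bounds on their total variation. After symmetrizing, we may take $\nu_o$ odd and $\nu_e$ even. Both have total mass zero.

Let $\nu=|\nu_o|+|\nu_e|$ and $z=1+\nu(\mathbb R)$, and define

$$\pi_0=(\delta_0+\nu)/z,\qquad \pi_1=(\delta_b+\nu-\nu_o-\nu_e)/z.$$

Properties (i) and (ii) follow.

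The odd and even parts of $\pi_1-\pi_0$ have vanishing moments up to order $K$. For $j>K$ their $j$th moments are at most $C\alpha a^j$ and $C\alpha^2a^j$ in absolute value, because $b/a\le e\alpha\le1$. Every compactly supported signed measure $\rho$ satisfies

$$\int(\rho*\varphi)^2/\varphi=\sum_{j\ge0}\Big(\int x^j\,d\rho\Big)^2\Big/j!.$$

Now use $f_0\ge\varphi/2$ and $a^{2j}/j!\le(ea^2/j)^j\le e^{-j}$ for $j>K$. ∎

**Lemma 14.** *There is a universal $C_3\ge1$ such that, for all $n\ge p$, some Markov kernel has the following property. Let $\Xi$ be any symmetric $p\times p$ matrix with zero diagonal such that $\Theta=\Xi/(C_3\sqrt n)$ satisfies $\|\Theta\|_2\le1$. Given independent $Y_{ij}\sim N(\Xi_{ij},1)$ for $i<j$, the output of the kernel is within total variation distance*

$$C\sqrt{np}\,\|\Theta\|_2^5+5e^{-n/2}$$

*of $n$ independent samples from $N(0,2I+\Theta)$.*

*Proof:* Let $q(x)=\sum_{j=0}^4q_jx^j$ be the Taylor polynomial of $\sqrt{1+x-x^2-x^4}$ at zero. For independent standard Gaussian $n\times p$ matrices $G,E_0,\dots,E_3$, define

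$$H_4=q_4G,\qquad H_j=H_{j+1}\Theta+E_j+q_jG\quad(j=3,2,1,0).\tag{3}$$

The rows of $H_0$ are independent centered Gaussians with covariance $q(\Theta)^2+I+\Theta^2+\Theta^4+\Theta^6$. This differs from $2I+\Theta$ by a fixed polynomial in $\Theta$ that is divisible by $\Theta^5$. The difference therefore has Frobenius norm at most $C\sqrt p\,\|\Theta\|_2^5$. Both covariances dominate $I$, so the Kullback–Leibler divergence per row is at most half the square of this norm. Pinsker's inequality gives the first error term.

It remains to simulate (3) from $Y$. Outside an event of probability $5e^{-n/2}$, the five Gaussian matrices have norm at most $3\sqrt n$. In that case $\|H_j\|_2\le C_4\sqrt n$ for all $j$, with a universal $C_4\ge1$. Put $C_3=\sqrt8\,C_4$.

Let $z_1,\dots,z_8$ be fresh standard normals with average $\bar z$. The variables $Y_{ij}+\sqrt8(z_l-\bar z)$ are independent $N(\Xi_{ij},8)$. Use them to fill positions $(i,j)$ and $(j,i)$ of four matrices, and fill the diagonals with fresh $N(0,8)$ noise. After scaling, we hold four matrices $\Theta+G_j/(C_4\sqrt n)$ with independent standard Gaussian $G_j$.

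Given $H=H_{j+1}$ with $\|H\|_2\le C_4\sqrt n$, draw a fresh standard Gaussian $G'$ and compute

$$H\Big(\Theta+\frac{G_j}{C_4\sqrt n}\Big)+\Big(I-\frac{HH^\top}{C_4^2n}\Big)^{1/2}G'.$$

Conditionally on the past, this equals $H\Theta$ plus a standard Gaussian matrix. Adding $q_jG$ completes one step of (3). The simulation has the law of (3) until a norm bound fails, and at that point it may output anything. ∎

### B. Propositions

Put $\beta=\sqrt{m/d}$. Assumption 3 gives $m\le2\sqrt{kd}$, so $\beta\le\sqrt2\,g^{-6}$.

**Proposition 15.** *On the event of Lemma 12, the final pilot $A$ of Algorithm 2 satisfies*

$$\|\widetilde L-A\|_2\le2\tau_0m/\beta,\qquad \|\widetilde L-A\|_\gamma\le Cg\beta\tau_0.$$

*Proof:* Consider one iteration with $\tau\ge\tau_0$, and suppose that it starts from a symmetric $A$ with $\|\widetilde L-A\|_\infty\le\tau$. This holds at the first iteration because $0\preceq\widetilde L\preceq S$.

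By (2), no entry outside the support of $\Psi$ is clipped. Hence $H:=M-\widetilde L=N+D$, where $D$ is supported within the support of $\Psi$ and $\|D\|_\infty\le4\tau$. With $\zeta=\tau\sqrt{md}=\tau m/\beta$, we get

$$\|H\|_2\le\tau\sqrt{\mu d}+4k\tau\le4\beta\zeta.$$

Let $Q$ be the spectral projector of $M$ for eigenvalues above $\zeta$. Let $M^+$ be the pseudoinverse of $MQ$, so that $\|M^+\|_2\le1/\zeta$. Since $(I-\widetilde P)\widetilde L=0$,

$$(I-\widetilde P)Q=(I-\widetilde P)HQM^+,\qquad \|(I-\widetilde P)Q\|_2\le4\beta.\tag{4}$$

Write $u=\sqrt{g/d}$, $x=\|Q\|_{2,\infty}$ and $y=\|HQ\|_{2,\infty}$. By (4), $Q=\widetilde PQ+HQM^+-\widetilde PHQM^+$, so (1) gives $x\le2u+y/\zeta$. Next, split

$$HQ=DQ+N\widetilde PQ+N(I-\widetilde P)Q.$$

Using (2), (4) and $\|N\|_{2,\infty}\le\tau\sqrt d$, we obtain

$$y\le4k\tau x+\tau\sqrt\mu+4\beta\tau\sqrt d\le\zeta\big(4\beta x+5/\sqrt d\big).$$

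Since $\beta$ is small, the two inequalities imply $x\le Cu$ and $y\le Cu\zeta$.

The new error is $\Delta=\widetilde L-MQ=M(I-Q)-H$. All eigenvalues of $M$ are at least $-\|H\|_2$, so $\|M(I-Q)\|_2\le\zeta$ and $\|\Delta\|_2\le2\zeta$. In the same way, $V:=\widetilde L(I-Q)$ satisfies $\|V\|_2\le2\zeta$.

We have $V=\widetilde PV$ and $\Delta=V-HQ$. Because $\Delta$ is symmetric,

$$V^\top=\widetilde PV-HQ+QH,$$

and hence $\|V^\top\|_{2,\infty}\le2u\zeta+y+4\beta\zeta x\le Cu\zeta$. The representation $\Delta=\widetilde PV-(HQ)Q$ now gives

$$\|\Delta\|_\gamma\le u\|V^\top\|_{2,\infty}+yx\le Cu^2\zeta=Cg\beta\tau.$$

For large $d$ this is at most $\tau/2$, so the next iteration meets the starting condition. The claim is the case $\tau=\tau_0$. ∎

**Proposition 16.** *Assume the conditions of Theorem 6, and let $\Gamma_{ij}=\exp(\omega^2\Psi_{ii}\Psi_{jj}/2)$. With probability $1-O(d^{-2})$,*

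$$\big\|\Gamma\circ e^{\mathrm it\widetilde S}-e^{\mathrm it\widetilde\Psi}\big\|_2\le C\omega^3e^{\omega^2/2}\sqrt{\mu d}.$$

*Proof:* We bound the fluctuation first. Write $\widetilde S=E_1^\top E_1/n$, where $E_1$ has $n-r$ independent $N(0,\Psi)$ rows, and let $E_2$ be an independent copy. The derivative of $\cos(t\widetilde S)$ or $\sin(t\widetilde S)$ in the direction $E_2$ has the form $t(Z+Z^\top)$, where

$$Z=\Phi\circ(E_1^\top E_2/n).$$

Here $\Phi$ is symmetric, depends only on $E_1$, and has $\|\Phi\|_\infty\le1$. Given $E_1$, the entries of $E_1^\top E_2/n$ are Gaussian with covariance $\widetilde S\otimes\Psi/n$. Therefore, conditionally on $E_1$,

$$\mathbb EZZ^\top=\tfrac1n\widetilde S\circ\big(\Phi\,\mathrm{diag}(\Psi)\,\Phi\big),\qquad \mathbb EZ^\top Z=\tfrac1n\Psi\circ\big(\Phi\,\mathrm{diag}(\widetilde S)\,\Phi\big).$$

By Lemma 9, the parameters in Lemma 11 satisfy

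$$\sigma^2\le\big(d\|\widetilde S\|_2+\mu\,\mathrm{tr}\,\widetilde S\big)/n,\qquad v^2\le\mu\|\widetilde S\|_2/n.$$

Take $q=2\log d$. Since $d\le n\mu$ and $q\le n$, the $L^q$ norms of $\|\widetilde S\|_2^{1/2}$ and $(\mathrm{tr}\,\widetilde S)^{1/2}$ are at most $C\sqrt\mu$ and $C\sqrt d$. Also $\mu\log^3d\le d$. Lemmata 10 and 11 and Markov's inequality give

$$\|e^{\mathrm it\widetilde S}-\mathbb Ee^{\mathrm it\widetilde S}\|_2\le Ct\sqrt{\mu d/n}=C\omega\sqrt{\mu d}$$

with probability $1-O(d^{-2})$. The matrix $\Gamma$ is positive semidefinite, with diagonal at most $e^{\omega^2/2}$. By Lemma 9, entrywise multiplication by $\Gamma$ costs at most that factor.

We turn to the bias. The variable $tN_{ij}$ is $\omega/\sqrt n$ times a sum of $n-r$ independent centered variables. Each has variance $\Psi_{ii}\Psi_{jj}+\Psi_{ij}^2$ and a bounded third absolute moment. Replace them one at a time by Gaussians, and use $r\le\sqrt n$ and $\omega\ge1$. This gives

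$$\Big|\mathbb Ee^{\mathrm itN_{ij}}-e^{-\omega^2(\Psi_{ii}\Psi_{jj}+\Psi_{ij}^2)/2}\Big|\le C\omega^3/\sqrt n.$$

The $(i,j)$ entry of $\Gamma\circ\mathbb Ee^{\mathrm it\widetilde S}-e^{\mathrm it\widetilde\Psi}$ therefore has modulus at most

$$\omega^2\Psi_{ij}^2/2+C\omega^3e^{\omega^2/2}/\sqrt n.$$

Finally, $\sum_j\Psi_{ij}^2\le\mu$ and $d/\sqrt n\le\sqrt{\mu d}$. The row sum bound of Lemma 9 finishes the proof. ∎

**Proposition 17.** *Let $p$ and $n$ exceed a universal constant, let $1\le\ell\le p$, and put $w^2=\log(e+\ell/\sqrt p)$. There are a number*

$$\theta'\ge c\Big(\sqrt{p/n}+\min\{1,\ell/(w\sqrt n)\}\Big)$$

*and two priors on $p$-dimensional models with the following properties. Under both priors, $0\prec\Psi\preceq I$ and $\Psi$ has at most $\ell$ nonzero entries per row. Under the first, $L=0$. Under the second, $L=\theta'vv^\top/p$ with $v\in\{\pm1\}^p$. The two laws of $n$ samples are within total variation distance $1/3$.*

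*Proof:* Let $\eta$ be a small universal constant, and let $v,v'$ be independent uniform sign vectors.

*Case 1: $\ell<\sqrt p$ or $n<p$.* The term $\sqrt{p/n}$ dominates. Take $\Psi=I$ and $\theta'=\eta\sqrt{p/n}$. Under the second prior, $X=\sqrt{\theta'/p}\,fv^\top+G$ with $f\sim N(0,I_n)$.

Let $\mathcal L$ be the likelihood ratio with the integral over $f$ restricted to $\mathcal A=\{\|f\|^2\le2n\}$. Its mean under the first prior is $\Pr(\mathcal A)$, which tends to one. With $f'$ an independent copy of $f$, its second moment is at most

$$\mathbb E\,1_{\mathcal A}\,e^{\theta'\langle f,f'\rangle\langle v,v'\rangle/p}\le\mathbb E\,1_{\mathcal A}\,e^{\theta'^2\langle f,f'\rangle^2/(2p)}\le(1-2\eta^2)^{-1/2}.$$

The claim follows for small $\eta$ and large $n$.

*Case 2: $\ell\ge\sqrt p$ and $n\ge p$.* If $\ell/w>\sqrt n$, decrease $\ell$ continuously, updating $w$, until $\ell/w=\sqrt n$. This happens before $\ell$ reaches $\sqrt p$. So we may assume $\ell\le w\sqrt n$. The construction of Case 1 is still available, so it suffices to reach $\theta'\ge c\ell/(w\sqrt n)$.

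Apply Lemma 13 with $K=\lceil4w^2\rceil$ and $\alpha=\eta\ell/p$. Then $e^{-K}\le p^2/\ell^4$, so

$$p\chi_o\le C\eta^2,\qquad p^2\chi_e\le C\eta^4.$$

Let $\Xi$ be symmetric with zero diagonal. Under the first prior, its entries above the diagonal are independent with law $\pi_0$. Under the second, they equal $v_iv_j\xi_{ij}$ with independent $\xi_{ij}\sim\pi_1$.

Consider first the observations $Y_{ij}\sim N(\Xi_{ij},1)$ for $i<j$. Their density is $f_0$ under the first prior. Under the second it is $f_0+f_e+v_iv_jf_o$, given $v$. The integrals of $f_e$, $f_o$ and $f_ef_o/f_0$ vanish. Hence the chi-square divergence between the two laws of $Y$ satisfies

$$1+\chi^2=\mathbb E\prod_{i<j}\big(1+\chi_e+v_iv_jv_i'v_j'\chi_o\big)\le e^{p^2\chi_e/2}\,\mathbb Ee^{\chi_o\langle v,v'\rangle^2/2}\le\frac{e^{p^2\chi_e/2}}{\sqrt{1-p\chi_o}}.$$

For small $\eta$, these two laws are within total variation distance $1/6$.

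Now put $\Theta=\Xi/(C_3\sqrt n)$ and $\Sigma=(2I+\Theta)/4$. Take $L=0$ under the first prior and $L=b\,vv^\top/(4C_3\sqrt n)$ under the second, and let $\Psi=\Sigma-L$. The eigenvalue

$$\theta'=\frac{\eta\ell}{4C_3\sqrt{Kn}}$$

has the required order and is at most $\eta/8$.

By Lemma 13(ii), the off-diagonal entries in a row of $\Psi$ are independently nonzero with probability at most $C\eta\ell/p$. By Chernoff's bound, every row has at most $\ell$ nonzero entries, except with probability $pe^{-c\ell}=o(1)$.

Given $v$, the entries of $\Xi$ above the diagonal are independent and centered under both priors, by Lemma 13(i). They are bounded by $\sqrt K$ and have variance at most $C\alpha K$. Since $K\le C\log p$, matrix Bernstein gives $\|\Xi\|_2\le C\sqrt\ell\log p$ with probability $1-o(1)$. On this event,

$$\|\Theta\|_2\le Cn^{-1/4}\log^2n.$$

It follows that $0\prec\Psi\preceq I$ and $\sqrt{np}\,\|\Theta\|_2^5=o(1)$.

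Condition both priors on these two events, which changes the laws of $Y$ by $o(1)$. Apply the kernel of Lemma 14 and divide its output by two. By data processing, the laws of $n$ samples from $N(0,\Sigma)$ under the two priors are within $1/6+o(1)$. ∎

### C. Proof of Theorem 6

*Proof:* Work on the events of Lemma 12 and Proposition 16. Let $\Delta=\widetilde L-A$, so that $R=\Delta+\widetilde S$, and put $\delta=t\|\Delta\|_\gamma$. Since $t\tau_0=\omega\sqrt g\le g$, Proposition 15 gives, for large $d$,

$$\delta\le Cg^2\beta\le1,\qquad \delta^2\|\Delta\|_2\le Cg^5\beta\,m/t\le m/t\le\varepsilon.\tag{5}$$

Let $\widehat\Gamma_{ij}=\exp(\omega^2s_is_j/2)$. We have $|s_i-\Psi_{ii}|\le|N_{ii}|+r/n+1/t$, so (2) gives $\sum_i(s_i-\Psi_{ii})^2\le Cd/n$. Hence

$$\|\widehat\Gamma-\Gamma\|_{\rm F}\le C\omega^2e^{\omega^2/2}d/\sqrt n\le C\omega^2e^{\omega^2/2}\sqrt{\mu d}.$$

Together with Proposition 16, this shows that $W:=\widehat\Gamma\circ e^{\mathrm it\widetilde S}-e^{\mathrm it\widetilde\Psi}$ satisfies

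$$\|W\|_2\le C\omega^3e^{\omega^2/2}\sqrt{\mu d}\le Ce^{\omega^2}\sqrt{\mu d}\le Cm.\tag{6}$$

Since $\widehat\Gamma\circ e^{\mathrm itR}=e^{\mathrm it\Delta}\circ(e^{\mathrm it\widetilde\Psi}+W)$, we can write

$$\widehat L-\widetilde L=\Big[\frac{\sin(t\Delta)}t-\Delta\Big]+\frac{\sin(t\Delta+t\widetilde\Psi)-\sin(t\Delta)}t+\frac{\mathrm{Im}(e^{\mathrm it\Delta}\circ W)}t.$$

By power series expansion and Lemma 9, the first and third terms have norms at most $\delta^2\|\Delta\|_2$ and $e^\delta\|W\|_2/t$. The second term has at most $k$ nonzero entries per row, each of modulus at most $2/t$. Its norm is therefore at most $2k/t$. By (5) and (6),

$$\|\widehat L-\widetilde L\|_2\le C_2\varepsilon$$

for a universal $C_2$, which is the constant used in Algorithm 2. If $\theta/4>2C_2\varepsilon$, Weyl's inequality gives $\hat r=r$. The Davis–Kahan theorem gives $\|\widehat P-\widetilde P\|_2\le C\varepsilon/\theta$, and (1) completes the proof. ∎

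### D. Proof of Theorem 7

*Proof:* Since $(I-P)B=0$, we have $XX^\top=XPX^\top+E(I-P)E^\top$. The second term has the law of $GA_0G^\top$, where $G$ is standard Gaussian and $A_0=\Psi^{1/2}(I-P)\Psi^{1/2}$. Here $\|A_0\|_2\le\mu$ and $\|A_0\|_{\rm F}^2\le\mu d$. The Hanson–Wright inequality and a net of the unit sphere in $\mathbb R^n$ give

$$\|GA_0G^\top-\mathrm{tr}(A_0)I\|_2/n\le\tfrac12C_1\big(\sqrt{\mu d/n}+\mu\big)$$

with probability at least $1-2e^{-n}$, for a universal $C_1$.

The nonzero eigenvalues of $XPX^\top/n$ are those of an $r$-dimensional sample covariance whose population covariance dominates $\theta I$. Since $n\ge r\log^2d$, they are at least $\theta/2$ with probability $1-2e^{-cn}$. Weyl's inequality, with $r<n$ and $n\ge\log^2d$, proves the first claim.

For the second claim, let $h=\lfloor\mu\rfloor$. Compare two models. In one, $L=0$ and $\Psi$ is a single $h\times h$ block of ones. In the other, $L=h\mathbf1\mathbf1^\top/d$ and $\Psi=0$. Their covariances are orthogonally similar, so the eigenvalues of $S$ have the same law. This proves the claim for $\theta\le\mu/2$. The range $\theta\le c\sqrt{\mu d/n}$ is covered by Theorem 5(b), whose proof below does not use Theorem 7. ∎

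### E. Proof of Theorem 5

*Proof:* (a) If $n<d/\mu$ or $k/t\ge\mu$, then $\sqrt{\mu d/n}+\mu\le2\theta_c$, and the first claim of Theorem 7 applies. Otherwise $\theta_c=\varepsilon$, and Theorem 6 applies.

(b) Let $h=\lfloor\mu\rfloor$, $p=\lfloor d/h\rfloor$ and $\ell=\lfloor k/h\rfloor$. By Assumption 3, $p$ and $n$ are large. Take the priors of Proposition 17. Repeat each coordinate $h$ times and pad with zeros to dimension $d$. Then add independent $N(0,I)$ noise and divide by $\sqrt2$. These operations do not increase total variation distance.

The resulting noise covariance lies between $I/2$ and $\mu I$. It has diagonal entries at most one and at most $h\ell\le k$ nonzero entries per row. Under the second prior, the factor satisfies $P_{ii}\le1/(hp)\le2/d$ and has eigenvalue $h\theta'/2$.

We have $h\asymp\mu$, $hp\asymp d$ and $h\ell\asymp k$. Also $\ell/\sqrt p\le2k/\sqrt{\mu d}$, so $w^2\le2\omega^2$. Hence $h\theta'/2\ge c\,\theta_c$, and both priors are supported on $\mathcal F(\theta)$ whenever $\theta\le c\,\theta_c$. The two average error probabilities of any estimator sum to at least $2/3$. ∎

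### F. Proof of Corollary 8

*Proof:* We have $\varepsilon^2\asymp\theta^2n_c/n$ and $\min\{\mu,\varepsilon\}\le\theta_c\le\varepsilon$. Both claims follow from Theorem 5. ∎
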